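\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ep}{\mathcal{E}_{\mathrm{pr}}}
\newcommand{\Eg}{\mathcal{E}_{\mathrm{gen}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{How Much Gaussian Prior Mismatch Can a Diffusion Model Forget?\\ A Sharp Square Law for the Exact Reverse SDE}
\author{Claude}
\date{Autonomous unpublished manuscript}

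\begin{document}
\maketitle

\begin{abstract}
Diffusion Models (DMs) start sampling from a standard Gaussian, although the forward process has not reached it at the terminal time $T$. Wang et al.\ motivate an optimal transport correction of this prior error by a lower bound under which the generation error is at least proportional to it. We determine the correct lower bound for the variance-preserving reverse SDE with exact score, run in continuous time and stopped at a time $\eps>0$. For every data distribution on $\R^n$ with finite second moment $M^2$, the two errors, measured in 2-Wasserstein distance, satisfy
\[
\Eg\ \ge\ \frac{\sigma_\eps^{3}\,\Ep^{2}}{14(\sqrt n+\sigma_\eps M)},\qquad \sigma_\eps^2=1-e^{-2\eps}.
\]
The best universal constant in place of $1/14$ is at most $1$. The square cannot be improved even when $\eps$ and $T$ are fixed. For small $\delta$, in every dimension at least polylogarithmic in $1/\delta$, we construct data whose prior error per coordinate is at least $\delta$ and whose generation error per coordinate is at most $\delta^2\,\mathrm{polylog}(1/\delta)$. Thus no linear lower bound holds uniformly over data and dimension. At a fixed schedule, the largest prior error that the sampler can erase is $n^{1/4}$, up to logarithmic factors.
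\end{abstract}

\section{Introduction}

Diffusion Models (DMs) \cite{ho,song} add noise to a data distribution $p_0$ until a time $T$, and generate samples by reversing this process down to a small time $\eps$. The reversal is exact when it starts from the noised law $p_T$. In practice it starts from the standard Gaussian $\gamma$. The discrepancy $\Ep=\W(p_T,\gamma)$ is called the \emph{prior error}, and it has visible effects on generated images \cite{lin}.

Wang et al.\ \cite{wang} propose to remove this error with an Optimal Transport (OT) map from $\gamma$ to $p_T$. Their argument that a correction is needed is a lower bound on the \emph{generation error} $\Eg=\W(p_\eps,q_\eps)$, where $q_\eps$ is the output of the sampler with exact score. For the Ornstein--Uhlenbeck (OU) process, their Theorem 3.2 asserts
\begin{equation}\label{eq:claimed}
\Eg\ \ge\ e^{(T-\eps)/2}\,\Ep .
\end{equation}
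The constant involves neither the data nor the dimension, so this would make the prior error harmful for every dataset. However, the stochastic sampler partly forgets its initialization \cite{strasman}, and the known Gaussian formulas \cite{pierret} are already incompatible with the constant in \eqref{eq:claimed} (Section~\ref{sec:examples}).\footnote{We compare with the inequality as displayed in the main text of \cite{wang}. The appendix listing its standing assumptions was not available to us. None of our proofs uses a result of \cite{wang}.}

This leaves the underlying question open. Can \eqref{eq:claimed} be repaired by a smaller constant $c(\eps,T)$? If not, must any definite amount of prior error survive? The analyses that we know of give upper bounds or treat Gaussian data (Tab.~\ref{tab:compare}). Our contributions are as follows.

\begin{table}[t]
\centering\small
\caption{Results on how the prior error affects the exact-score reverse SDE.}\label{tab:compare}
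\begin{tabular}{lll}
\toprule
Work & Data & Information on the generation error\\
\midrule
\cite{pierret,hurault} & Gaussian & Exact formulas\\
\cite{beyler,nakano,strasman} & Support or regularity conditions & Upper bounds\\
\cite{wang} & General & Linear lower bound \eqref{eq:claimed}, which fails as displayed\\
Theorem~\ref{thm:square} & Finite second moment & Quadratic lower bound\\
Theorem~\ref{thm:sharp} & Most favorable data, fixed $\eps,T$ & Quadratic up to logarithmic factors\\
\bottomrule
\end{tabular}
\end{table}

$\bullet$ We prove a \emph{square law}. For all $0<\eps<T$ and all data with a finite second moment, $\Eg$ is at least an explicit multiple of $\Ep^2$ (Theorem~\ref{thm:square}). The data need not be smooth, bounded or log-concave.

$\bullet$ We show that the exponent $2$ is optimal at \emph{every fixed} pair $0<\eps<T$ when the dimension may grow (Theorem~\ref{thm:sharp}). The example is a random code carried by high-frequency oscillations. In particular, no constant $c(\eps,T)>0$ repairs \eqref{eq:claimed} for the reverse SDE.

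$\bullet$ We locate the threshold for forgetting at a fixed schedule (Corollary~\ref{cor:threshold}). A prior error of $n^{1/4}$ forces $\Eg\to\infty$. A prior error smaller by a polylogarithmic factor is compatible with $\Eg\to0$, even for finite training sets.

All proofs are given in Appendices~\ref{app:lower} and~\ref{app:example}.

\section{Preliminaries and Related Works}

\subsection{Optimal Transport and Entropy}

Let $\mathcal P_2(\R^n)$ be the set of probability measures with finite second moment, and let $\W(\mu,\nu)^2$ be the least value of $\E|X-Y|^2$ over couplings of $\mu$ and $\nu$. The function $\W^2$ is jointly convex and is additive over products. We identify measures with their densities. Talagrand's inequality \cite{talagrand} states that
\begin{equation}\label{eq:talagrand}
\W(\nu,\mu)^2\le 2\sigma^2\,\KL(\nu\|\mu)\qquad\text{if }\mu=\mathcal N(x,\sigma^2I).
\end{equation}
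Suppose instead that $\mu$ is a product of probability measures on $\R$, each with density in $[\frac12,\frac32]$ relative to $\mathcal N(0,1)$. By the Holley--Stroock lemma and tensorization, $\mu$ satisfies a logarithmic Sobolev inequality with three times the Gaussian constant. The Otto--Villani theorem then gives
\begin{equation}\label{eq:ov}
\W(\nu,\mu)^2\le 6\,\KL(\nu\|\mu).
\end{equation}
See \cite{bgl} for these three results.

\subsection{Diffusion Models and Prior Error}

The forward process is $dX_t=-X_t\,dt+\sqrt2\,dW_t$, with $X_0\sim p_0\in\mathcal P_2(\R^n)$. Every variance-preserving schedule is a time change of it. Let $\PP$ be its law and $p_t$ the law of $X_t$. We fix $0<\eps<T$ and write
\[
a_t=e^{-t},\qquad \sigma_t^2=1-a_t^2,\qquad \lambda_t=a_t^2/\sigma_t^2,\qquad s=T-\eps,\qquad M^2=\int|x|^2\,dp_0 .
\]
Here $\lambda_t$ is the signal-to-noise ratio. The OU semigroup $P_t\varphi(x)=\E\varphi(a_tx+\sigma_tG)$, with $G\sim\gamma$, is self-adjoint on $L^2(\gamma)$.

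The exact-score reverse SDE draws $X_T\sim\gamma$ and then follows the true conditional law of the past given $X_T$. Its path law $\QQ$ and its marginals $q_t$ are therefore
\begin{equation}\label{eq:Q}
\frac{d\QQ}{d\PP}=\frac{\gamma}{p_T}(X_T),\qquad q_t=e^{\phi_t}p_t,\qquad \phi_t=\log P_{T-t}\Big(\frac{\gamma}{p_T}\Big).
\end{equation}
We take \eqref{eq:Q} as the definition of the sampler, and set $\Ep=\W(p_T,\gamma)$ and $\Eg=\W(p_\eps,q_\eps)$.

\subsection{Related Works}

\textbf{Initialization Error of DMs.} Pierret and Galerne \cite{pierret} solve the reverse SDE and the probability flow ODE for Gaussian data, and show that the SDE has the smaller error; see also \cite{hurault}. Their formulas already display a squaring of the error as $T\to\infty$. Upper bounds for wider classes of data appear in \cite{beyler,nakano}, and Strasman et al.\ \cite{strasman} prove contraction of the reverse kernels under a dissipativity condition. Bre\v{s}ar and Mijatovi\'c \cite{bresar} give lower bounds on the convergence of the forward process. These concern the size of the prior error, whereas we ask how much of it reaches the output.

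\noindent\textbf{Fisher Information Along Heat Flow.} Toscani \cite{toscani} proved that the reciprocal Fisher information of a log-concave density is concave along the heat flow. Without log-concavity, even log-convexity of the Fisher information fails in dimension two and higher \cite{zou}. Our Lemma~\ref{lem:frequency} is an estimate of the same kind for Fisher information relative to $\gamma$. We use it as frequency functions are used in parabolic unique continuation \cite{poon}. The identity in Lemma~\ref{lem:conserved} is a form of the energy conservation law for Schr\"odinger bridges \cite{conforti}.

\noindent\textbf{Random Codes.} Our example starts from soft covering \cite{wyner,han}: the channel output of a large enough random code is close to the output of the underlying input law. Random codebooks have also been used in query lower bounds for DMs \cite{query}. We need a further property, namely that reversing the channel squares the remaining error.

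\section{A Square Law for the Prior Error}

\subsection{Methodology}

\textbf{The Lower Bound.} We study the normalized noise $Z_t=(X_t-a_tX_0)/\sigma_t$ under the law $\QQ$ of the sampler. Two facts hold however irregular the data are. First, the quantity
\[
\lambda_t\big(\E_\QQ|Z_t|^2-n\big)-\sqrt{\lambda_t}\,\E_\QQ[X_0\cdot Z_t]
\]
does not depend on $t$, and it equals the Fisher information of $\gamma$ relative to $p_T$. A quantity that is quadratic in the mismatch is thus stored linearly in two moments of the output noise. This gives a lower bound on $\KL(q_\eps\|p_\eps)$.

Relative entropy alone does not bound $\W$ from below, since the discrepancy might oscillate rapidly. The second fact handles this: \emph{given $X_0$, the noise is log-concave under $\QQ$}. We deduce that a suitably weighted frequency of the discrepancy can only decrease during sampling. High frequency at time $\eps$ therefore forces high frequency on all of $[\eps,T]$. In that case $\Ep^2$ is much smaller than the Fisher information, and this gain outweighs the loss in passing from entropy to $\W$.

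\noindent\textbf{The Example.} For independent uniform sign vectors $\xi^1,\dots,\xi^N\in\{\pm1\}^m$, we take
\begin{equation}\label{eq:example}
p_0(x)=\gamma(x)\,\frac1N\sum_{i=1}^N\prod_{j=1}^m\Big(1+\frac12\,\xi^i_j\sin(\omega x_j)\Big).
\end{equation}
We choose $N$ so that, with a small probability of about $w$, the component that produced a sample still dominates the mixture at time $T$. This creates a prior error of about $\sqrt w$. For large $\omega$, that rare event is almost independent of $X_\eps$, so the sampler spreads its correction over the whole distribution. The ratio $q_\eps/p_\eps$ then differs from $1$ by only $O(w)$ in $L^2(p_\eps)$. A reflection symmetry keeps the weights of the components nearly equal, so very little mass has to travel between them.

\subsection{Theoretical Analysis}

\textbf{Prior Error Always Survives.} Our first result holds for all data, dimensions and schedules.

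\begin{theorem}[Proof in Appendix~\ref{app:lower}]\label{thm:square}
For all $n\ge1$, $0<\eps<T$ and $p_0\in\mathcal P_2(\R^n)$, the sampler \eqref{eq:Q} satisfies
\begin{equation}\label{eq:square}
\W(p_\eps,q_\eps)\ \ge\ \frac{\sigma_\eps^3}{14\,(\sqrt n+\sigma_\eps M)}\,\W(p_T,\gamma)^2 .
\end{equation}
\end{theorem}

\begin{remark}
The coefficient does not depend on $T$. Section~\ref{sec:examples} shows that, for $\eps\le1$, it has the right order both when $M=0$ and when $\sigma_\eps M\ge\sqrt n$. It also shows that $1/14$ cannot be replaced by any number greater than $1$.
\end{remark}

\noindent\textbf{Sharpness at a Fixed Schedule.} Those examples need $T\to\infty$. They leave room for a linear bound whose constant depends on $\eps$ and $T$, as in \eqref{eq:claimed}. To settle this, fix $\eps$ and $T$ and define the least generation error per coordinate,
\[
\Psi_n(\delta)=\inf\Big\{\Eg/\sqrt n\ :\ p_0\in\mathcal P_2(\R^n),\ \ \Ep/\sqrt n\ge\delta\Big\}.
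\]

\begin{theorem}[Proof in Appendices~\ref{app:lower} and~\ref{app:example}]\label{thm:sharp}
For every $0<\eps<T$ there are $c,C,\delta_0>0$, depending only on $\eps$ and $T$, such that the following hold for $0<\delta\le\delta_0$.
\begin{enumerate}
\item[(i)] For every $n\ge1$, \ $\Psi_n(\delta)\ge c\,\delta^2\log^{1/2}(1/\delta)$.
\item[(ii)] For every $n\ge\log^C(1/\delta)$, \ $\Psi_n(\delta)\le\delta^2\log^C(1/\delta)$. This is witnessed by a smooth positive density with $M^2=n$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (ii) excludes every exponent below $2$, even when $T-\eps$ is very small. Since the example needs only polylogarithmic dimension, the exclusion persists if the constant is allowed to decay polynomially in $n$. Part (i) shows that some logarithmic factor in (ii) is necessary. We do not determine its exact power.
\end{remark}

\subsection{Applied to High-Dimensional Generation}

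A correction of the prior has a computational cost, so one would like to know when no dataset can do without it. Theorem~\ref{thm:sharp} answers this up to logarithms.

\begin{corollary}[Proof in Appendix~\ref{app:finish}]\label{cor:threshold}
Fix $0<\eps<T$. There are $c,C>0$ such that the following hold for all large $n$.
\begin{enumerate}
\item[(i)] Every $p_0\in\mathcal P_2(\R^n)$ with $\Ep\ge n^{1/4}$ has $\Eg\ge c\sqrt{\log n}$.
\item[(ii)] The empirical measure of some finite dataset in $\R^n$ has $\Ep\ge n^{1/4}/\log^Cn$ and $\Eg\le5/\log^Cn$.
\end{enumerate}
\end{corollary}

\subsection{Extended Discussion}

\textbf{The Deterministic Sampler Obeys a Linear Law.} Let $p_0$ have compact support. By the standard bound $\nabla^2\log p_t\succeq-\sigma_t^{-2}I$, the probability flow velocity $-x-\nabla\log p_t(x)$ has Jacobian at most $\lambda_tI=(\log\sigma_t)'I$. Its flow from $\eps$ to $T$ is therefore $(\sigma_T/\sigma_\eps)$-Lipschitz. This flow maps $p_\eps$ to $p_T$ and the output of the ODE sampler to $\gamma$, so the ODE sampler has error at least $(\sigma_\eps/\sigma_T)\Ep$. On the datasets of Corollary~\ref{cor:threshold}(ii), the error of the ODE diverges while that of the SDE vanishes.

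\noindent\textbf{The Gaussian Prior Matters.} No power law holds for arbitrary priors. Take $n=1$ and $p_0=\gamma$, and start the reverse SDE from $(1+\frac12\sin\omega x)\gamma$. Testing against $\omega^{-1}\sin\omega x$ shows that the prior error is at least $(1-e^{-2\omega^2})/(4\omega)$. The output is $(1+\frac12e^{-\omega^2\sigma_s^2/2}\sin(\omega a_sx))\gamma$. By \eqref{eq:talagrand} and $\KL\le\chi^2$, it lies within $e^{-\omega^2\sigma_s^2/2}$ of $\gamma$.

\section{Closed-Form Examples}\label{sec:examples}

We test the bounds on two families of the Gaussian type solved in \cite{pierret}.

\noindent\textbf{Shifted Gaussian.} If $p_0=\mathcal N(x_0,I)$, then $X_t-a_tx_0$ is a stationary reversible OU process under $\PP$. Hence $q_\eps=\mathcal N((a_\eps-a_sa_T)x_0,I)$, so $\Ep=a_T|x_0|$ and $\Eg=e^{-s}\Ep$. The probability flow is a translation, so the ODE sampler has error exactly $\Ep$. For $x_0\neq0$, both samplers violate \eqref{eq:claimed}.

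\noindent\textbf{One Data Point.} If $p_0=\delta_{x_0}$, then $Z_T\sim\mathcal N(-\sqrt{\lambda_T}\,x_0,(1+\lambda_T)I)$ under $\QQ$. By \eqref{eq:mehler} below,
\[
\Ep^2=a_T^2M^2+n(1-\sigma_T)^2,\qquad
\Eg^2=\sigma_\eps^2\Big[\frac{\lambda_T^2}{\lambda_\eps}M^2+n\Big(\sqrt{1+\lambda_T^2/\lambda_\eps}-1\Big)^2\Big].
\]
As $T\to\infty$, the ratio $\Eg/\Ep^2$ tends to $2\sigma_\eps^3/(a_\eps^2\sqrt n)$ if $M=0$, and to $\sigma_\eps^2/(a_\eps M)$ if $M>0$. These are the two regimes of \eqref{eq:square}. Letting $M\to\infty$ and then $\eps\to0$ shows that the best universal constant is at most $1$. At $\eps=0$ the output is exactly $p_0$, so early stopping is necessary for any positive lower bound.

\section{Conclusion}

For the exact reverse SDE with early stopping, the mismatch of the Gaussian prior always reaches the output, as Wang et al.\ argued. The amount that must survive is quadratic rather than linear in the prior error. At every fixed schedule, high-dimensional random-code data attain this order up to logarithms. The exact power of the logarithm, and the optimal exponent when both the schedule and the dimension are fixed, remain open.

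\appendix

\section{Proofs of the Lower Bounds}\label{app:lower}

\subsection{The Noise Process and Reduction to Finite Data}

Under $\PP$, the process $Z_t=(X_t-a_tX_0)/\sigma_t$ is Gaussian and independent of $X_0$. It has marginals $\gamma$, and $\mathrm{Cov}(Z_t,Z_T)=\sqrt{\lambda_T/\lambda_t}\,I$ for $0<t\le T$. Define a new time $\tau\in[0,\infty)$ by $e^{-2\tau}=\lambda_T/\lambda_t$. Then
\begin{equation}\label{eq:mehler}
Z_t=e^{-\tau}Z_T+\sqrt{1-e^{-2\tau}}\,G,\qquad G\sim\gamma\text{ independent of }(X_0,Z_T).
\end{equation}
This also holds under $\QQ$, because $d\QQ/d\PP$ is a function of $(X_0,Z_T)$. The time $t=T$ corresponds to $\tau=0$. We write $\tau_*$ for the value corresponding to $t=\eps$.

\begin{lemma}\label{lem:continuity}
The quantities $M$, $\Ep$ and $\Eg$ are continuous functions of $p_0\in(\mathcal P_2(\R^n),\W)$.
\end{lemma}

\begin{proof}
The forward process contracts $\W$, so only the continuity of $q_\eps$ needs proof. Let $p_0^{j}\to p_0$. Given $X_T=y$, the law of $X_0$ is proportional to $e^{-|y-a_Tx|^2/(2\sigma_T^2)}p_0^j(dx)$, and it converges weakly for each $y$. Hence the $\QQ$-law of $(X_0,X_T)$ converges weakly. By \eqref{eq:mehler}, so does $q_\eps^j$.

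Choose $r$ with $p_0^j(|x|\le r)\ge\frac12$ for all $j$. The same formula gives
\[
\E\big[e^{|Z_T|^2/2}\,\big|\,X_T=y\big]\le2e^{(|y|+r)^2/(2\sigma_T^2)}.
\]
Thus $|Z_T|^2$ exceeds $(|X_T|+r)^2/\sigma_T^2+z$ with probability at most $2e^{-z/2}$. Since $X_T\sim\gamma$ under $\QQ$, the fourth moments of $Z_T$, $X_0$ and $X_\eps$ are bounded uniformly in $j$. The convergence therefore holds in $\W$.
\end{proof}

From now on in this appendix, $p_0$ has finite support. For $x$ in the support, let $\nu_\tau^x$ be the law of $Z_t$ under $\QQ$ given $X_0=x$. By \eqref{eq:mehler}, $\nu^x_\tau$ follows the OU flow in $\tau$. By the Markov property, the density of the $\QQ$-law of $(X_0,X_t)$ relative to its $\PP$-law is $e^{\phi_t(X_t)}$. Therefore
\[
\nu^x_\tau=e^{\psi^x_\tau}\gamma,\qquad \psi_\tau^x(z)=\phi_t(a_tx+\sigma_tz)-\phi_0(x).
\]
Write $\langle\cdot\rangle$ for the average over $x\sim q_0$ and $z\sim\nu_\tau^x$, and omit the indices on $\psi$. Put
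\begin{equation}\label{eq:DJ}
D(\tau)=\langle\psi\rangle=\KL(q_t\|p_t)-\KL(q_0\|p_0),\qquad
J(\tau)=\langle|\nabla\psi|^2\rangle=\sigma_t^2\int|\nabla\phi_t|^2\,dq_t .
\end{equation}
Since $D$ is the average of $\KL(\nu_\tau^x\|\gamma)$, we have $D\ge0$, and de Bruijn's identity gives $D'=-J$. Moreover,
\[
J(0)=\sigma_T^2F,\qquad\text{where}\quad F=\int|y+\nabla\log p_T(y)|^2\,d\gamma(y).
\]

\subsection{Log-Concavity and Frequency Monotonicity}

Let $v(\tau)=1+\lambda_Te^{-2\tau}$, so that $1<v\le v(0)=\sigma_T^{-2}$.

\begin{lemma}\label{lem:logconcave}
We have $\nu_\tau^x(z)\propto\exp\big(-|z|^2/(2v(\tau))-U_\tau^x(z)\big)$, where $U^x_\tau$ is smooth and convex. Its spatial derivatives of each order at least one are bounded, uniformly in $\tau$.
\end{lemma}

\begin{proof}
We can write $\log p_T(y)=-|y|^2/(2\sigma_T^2)+\ell(y)$, where $\ell$ is the logarithm of a finite sum of exponentials of affine functions. Thus $\ell$ is convex with bounded derivatives. Now $\nu_0^x(z)\propto\gamma(z)\gamma(y)/p_T(y)$ with $y=a_Tx+\sigma_Tz$. The quadratic terms in its logarithm add up to $-\sigma_T^2|z|^2/2$. This gives the claim at $\tau=0$, with $U_0^x$ equal to $\ell(y)$ plus a linear function.

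By \eqref{eq:mehler} and Gaussian conditioning, the stated form holds at time $\tau$ with
\[
e^{-U_\tau^x(z)}=\E\, e^{-U_0^x(\alpha z+\beta G)},\qquad \alpha=\frac{e^{-\tau}v(0)}{v(\tau)},\quad \beta^2=\frac{(1-e^{-2\tau})v(0)}{v(\tau)}.
\]
Marginals of log-concave functions are log-concave (Pr\'ekopa's theorem), so $U_\tau^x$ is convex. Its derivatives are polynomials in $\alpha$ and in tilted expectations of products of derivatives of $U_0^x$, so they are bounded.
\end{proof}

This lemma justifies the differentiations and integrations by parts below. Since $v>1$, it also shows that $\nu_\tau^x\ne\gamma$, so $J>0$. Let $H=\nabla^2\psi$, and define the \emph{frequency}
\[
k(\tau)=B(\tau)/J(\tau),\qquad B=\langle|H|^2\rangle .
\]
Tensor norms are Frobenius norms.

\begin{lemma}\label{lem:frequency}
We have $J'=-2(1+k)J$, and $v(\tau)k(\tau)$ is non-increasing.
\end{lemma}

\begin{proof}
Let $\mathcal L=\Delta-z\cdot\nabla$ and $\mathcal A=\mathcal L+2\nabla\psi\cdot\nabla$. The OU equation reads $\partial_\tau\psi=\mathcal L\psi+|\nabla\psi|^2$. Differentiating it in $z$ gives
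\[
(\partial_\tau-\mathcal A)\nabla\psi=-\nabla\psi,\qquad(\partial_\tau-\mathcal A)H=-2H+2H^2 .
\]
The operator $\mathcal L_\nu=\mathcal L+\nabla\psi\cdot\nabla$ is symmetric in $L^2(\nu^x_\tau)$. Hence $\langle\mathcal L_\nu\varphi\rangle=0$, and
\[
\frac{d}{d\tau}\langle\varphi\rangle=\langle(\partial_\tau+\mathcal L)\varphi\rangle=\langle(\partial_\tau-\mathcal A)\varphi\rangle
\]
for smooth $\varphi$ whose derivatives grow polynomially. Also $(\partial_\tau-\mathcal A)\varphi^2=2\varphi(\partial_\tau-\mathcal A)\varphi-2|\nabla\varphi|^2$. With $\Theta=\langle\tr H^3\rangle$ and $S=\langle|\nabla^3\psi|^2\rangle$, we obtain
\[
J'=-2J-2B,\qquad B'=-4B+4\Theta-2S .
\]
The Hessian of $-\log\nu_\tau^x$ is $I-H$. The integrated Bochner formula therefore reads $\langle(\mathcal L_\nu\varphi)^2\rangle=\langle|\nabla^2\varphi|^2+\nabla\varphi\cdot(I-H)\nabla\varphi\rangle$. Apply it to each $\partial_i\psi$ and use Cauchy--Schwarz:
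\[
B^2=\langle\nabla\psi\cdot\mathcal L_\nu\nabla\psi\rangle^2\le J\,(S+B-\Theta).
\]
Thus $B'\le-2B+2\Theta-2B^2/J$, and
\[
k'=B'/J+2k+2k^2\le2\Theta/J .
\]
By Lemma~\ref{lem:logconcave}, $H\preceq(1-1/v)I$, so $\Theta\le(1-1/v)B$. Since $v'=-2(v-1)$, we conclude that $k'\le-(v'/v)k$.
\end{proof}

\subsection{The Conserved Quantity}

In the rest of this appendix we abbreviate
\[
\sigma=\sigma_\eps,\qquad\lambda=\lambda_\eps,\qquad\Lambda=\sqrt n+\sigma M,\qquad\eta=\sqrt{2D(\tau_*)} .
\]

\begin{lemma}\label{lem:conserved}
For every $t\in(0,T]$,
\begin{equation}\label{eq:conserved}
F=\lambda_t\big(\E_\QQ|Z_t|^2-n\big)-\sqrt{\lambda_t}\,\E_\QQ[X_0\cdot Z_t].
\end{equation}
Consequently $F\le\sigma^{-2}\eta\,(2\Lambda+\sigma\Eg+\eta)$.
\end{lemma}

\begin{proof}
All expectations and $L^2$ norms are taken under $\QQ$. Let $Y=X_T\sim\gamma$. Conditional laws given $Y$ are the same under $\PP$ and $\QQ$, so
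\[
\frac{\nabla p_T}{p_T}(Y)=-\frac{\E[Z_T\mid Y]}{\sigma_T},\qquad\frac{\Delta p_T}{p_T}(Y)=\frac{\E[|Z_T|^2\mid Y]-n}{\sigma_T^2}.
\]
Expand the square defining $F$. In one of the two cross terms, use the Gaussian integration by parts $\E[Y\cdot\nabla\log p_T]=\E[\Delta\log p_T]$. This gives
\[
F=n+\E[Y\cdot\nabla\log p_T]+\E\frac{\Delta p_T}{p_T}=n-\frac{\E[Y\cdot Z_T]}{\sigma_T}+\frac{\E|Z_T|^2-n}{\sigma_T^2}.
\]
Substituting $Y/\sigma_T=\sqrt{\lambda_T}X_0+Z_T$ and $\sigma_T^{-2}=1+\lambda_T$ proves \eqref{eq:conserved} at $t=T$. By \eqref{eq:mehler}, its right side does not depend on $t$.

Apply \eqref{eq:talagrand} to each $\nu^x_{\tau_*}$. This yields $G\sim\gamma$, independent of $X_0$, with $\|Z_\eps-G\|_2\le\eta$. Hence $\E|Z_\eps|^2-n\le2\sqrt n\,\eta+\eta^2$ and $|\E[X_0\cdot Z_\eps]|\le\eta\|X_0\|_2$. Furthermore,
\[
\sqrt\lambda\,\|X_0\|_2\le\|\sqrt\lambda X_0+G\|_2\le\|X_\eps\|_2/\sigma+\eta\le\sqrt\lambda M+\sqrt n+\Eg/\sigma+\eta .
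\]
The last step compares the second moments of $q_\eps$ and $p_\eps$. Now \eqref{eq:conserved} at $t=\eps$ gives
\[
F\le\eta\big[(2\lambda+1)\sqrt n+\sqrt\lambda M+\Eg/\sigma+(1+\lambda)\eta\big],
\]
and the claim follows from $1+\lambda=\sigma^{-2}$.
\end{proof}

\subsection{From Entropy to Transport}

Define the average weighted frequency
\[
K=\frac1{\tau_*}\int_0^{\tau_*}(1+vk)\,d\tau\ \ge\ 1 .
\]

\begin{lemma}\label{lem:transport}
The following inequalities hold:
\[
\text{(a) } J(\tau_*)\le K\eta^2,\qquad
\text{(b) } \sigma_s\eta\le3\sqrt K\,\Eg/\sigma,\qquad
\text{(c) } \Ep\le\Eg+\sigma_s\sqrt{F/K}.
\]
\end{lemma}

\begin{proof}
(a) For $\tau\ge\tau_*$, Lemma~\ref{lem:frequency} gives $1+k\le1+vk\le K$, so $J(\tau)\ge J(\tau_*)e^{-2K(\tau-\tau_*)}$. Therefore $D(\tau_*)\ge\int_{\tau_*}^\infty J\ge J(\tau_*)/(2K)$.

(b) By \eqref{eq:Q}, the function $\phi_\eps(x)+\lambda_s|x|^2/2$ is the logarithm of a Laplace transform, so it is convex. For an optimal coupling of $X\sim p_\eps$ and $X'\sim q_\eps$, we thus have
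\[
\phi_\eps(X')-\phi_\eps(X)\le\nabla\phi_\eps(X')\cdot(X'-X)+\tfrac12\lambda_s|X'-X|^2 .
\]
The left side has expectation $\KL(q_\eps\|p_\eps)+\KL(p_\eps\|q_\eps)\ge D(\tau_*)$. By \eqref{eq:DJ}, Cauchy--Schwarz and (a),
\[
\tfrac12\eta^2\le\sqrt K\,\eta\,\Eg/\sigma+\tfrac12\lambda_s\Eg^2 .
\]
Hence $\eta\le(2\sqrt K/\sigma+\sqrt{\lambda_s})\Eg$. Multiply by $\sigma_s\le1$ and use $\sigma_s\sqrt{\lambda_s}\le1$.

(c) We have $1+k\ge\sigma_T^2(1+vk)$. For $\tau\le\tau_*$, monotonicity gives $\int_0^\tau(1+vk)\ge K\tau$. So $J(\tau)\le\sigma_T^2Fe^{-2\sigma_T^2K\tau}$ on $[0,\tau_*]$, and
\[
\KL(\gamma\|p_T)-\KL(q_\eps\|p_\eps)=\int_0^{\tau_*}J\,d\tau\le\frac{F}{2K}.
\]
By the chain rule for relative entropy, the left side equals
\[
\E_\QQ\,\KL\big(\mathrm{Law}_\QQ(X_T\mid X_\eps)\,\big\|\,\mathcal N(a_sX_\eps,\sigma_s^2I)\big).
\]
Let $q_\eps P_s$ be the result of running the forward process from $q_\eps$ for time $s$. By \eqref{eq:talagrand} and convexity, $\W(\gamma,q_\eps P_s)^2\le\sigma_s^2F/K$. By contraction, $\W(q_\eps P_s,p_T)\le\Eg$. The triangle inequality gives (c).
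\end{proof}

\subsection{Proofs of Theorems~\ref{thm:square} and~\ref{thm:sharp}(i)}

Lemma~\ref{lem:conserved} and two uses of Lemma~\ref{lem:transport}(b) give
\[
\frac{\sigma_s^2F}{K}\le\frac{3\Eg}{\sigma^3}\Big(\frac{2\Lambda}{\sqrt K}+\sigma\Eg+\frac{3\Eg}{\sigma}\Big)\le\frac{6\Lambda\Eg}{\sigma^3\sqrt K}+\frac{12\Eg^2}{\sigma^4}.
\]
Squaring Lemma~\ref{lem:transport}(c), we obtain
\begin{equation}\label{eq:master}
\Ep^2\le\frac{12\Lambda\Eg}{\sigma^3\sqrt K}+\frac{26\Eg^2}{\sigma^4}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:square}]
By Lemma~\ref{lem:continuity} we may assume that $p_0$ has finite support, and we may assume $\Ep>0$. Write $\Eg=\theta\sigma^3\Ep^2/\Lambda$. Coupling $a_TX_0+\sigma_TG$ with $G$ shows that $\Ep\le M+\sqrt n\le\Lambda/\sigma$. Hence $\Eg\le\theta\sigma^2\Ep$. Since $K\ge1$, \eqref{eq:master} yields $1\le12\theta+26\theta^2$. As $12/14+26/196<1$, this forces $\theta\ge1/14$.
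\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(i)]
Constants here depend only on $\eps$ and $T$. By Lemma~\ref{lem:continuity}, at the cost of halving $\delta$, it suffices to treat finitely supported $p_0$ with $\Ep\ge\delta\sqrt n$. We may assume $\Eg\le\delta^{3/2}\sqrt n$, since otherwise the claim holds for small $\delta$. Then $\Eg\le\sqrt\delta\,\Ep$.

Lemma~\ref{lem:frequency} gives $J(\tau_*)\ge\sigma_T^2Fe^{-2K\tau_*}$. Combining this with all three parts of Lemma~\ref{lem:transport},
\[
\Ep\le\Eg+\frac{e^{K\tau_*}\sigma_s\eta}{\sigma_T}\le\Big(1+\frac{3\sqrt K\,e^{K\tau_*}}{\sigma^2}\Big)\Eg\le e^{CK}\Eg .
\]
Therefore $K\ge c\log(1/\delta)$. Comparing the second moments of $p_T$ and $\gamma$ gives $a_TM\le\sqrt n+\Ep$, so $\Lambda\le C(\sqrt n+\Ep)$. Now \eqref{eq:master} implies
\[
\Ep^2\le C\sqrt{n/K}\;\Eg+C\sqrt\delta\,\Ep^2 .
\]
For small $\delta$ the last term can be absorbed, which gives $\Eg/\sqrt n\ge c\,\delta^2\sqrt K$.
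\end{proof}

\section{The Random-Code Example}\label{app:example}

Throughout this appendix, $\eps$ and $T$ are fixed, and all constants depend only on them. Let $\kappa=\sigma_T^2/(a_T\sigma_s)^2\ge1$. For a large real parameter $V$, set
\[
\omega^2=\frac{2\log V}{(a_T\sigma_s)^2},\qquad b=\tfrac12V^{-\kappa},\qquad m=\Big\lceil\frac{2V}{b^2}\Big\rceil,\qquad N=\lceil e^{5V/4}\rceil,\qquad w=e^{-9V/32}.
\]

\begin{proposition}\label{prop:example}
For all large $V$ there are $\xi^1,\dots,\xi^N\in\{\pm1\}^m$ such that the density \eqref{eq:example} on $\R^m$ satisfies $M^2=m$, \ $\Ep^2\ge w/V^2$ and $\Eg\le Cw$.
\end{proposition}

\subsection{Basic Estimates}

Define
\[
u_t(x)=P_t\big[\tfrac12\sin(\omega\,\cdot)\big](x)=\tfrac12e^{-\omega^2\sigma_t^2/2}\sin(\omega a_tx),\qquad L_t^\xi(x)=\prod_{j=1}^m\big(1+\xi_ju_t(x_j)\big),
\]
and write $L_t^i$ for $L_t^{\xi^i}$. Since $u_t$ is odd, each $L_t^\xi\gamma$ is a probability measure with second moment $m$. We have $p_t=h_t\gamma$ with $h_t=\frac1N\sum_iL^i_t$.

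Let $u=u_T=b\sin(\omega a_T\,\cdot)$ and $\varrho=b^2/V$, so that $b^3\le\varrho$ and $m\varrho=O(1)$. The operator $P_s$ multiplies the amplitude at frequency $\omega a_T$ by $V^{-1}$, and the amplitude at frequency $2\omega a_T$ by $V^{-4}$. Hence, uniformly on $\R$,
\begin{equation}\label{eq:basic}
|P_su|\le b/V,\qquad P_s(u^2)=\tfrac12b^2+O(\varrho),\qquad\int u^2\,d\gamma=\tfrac12b^2+O(\varrho).
\end{equation}
For bounded $\theta$, a product of $m$ factors of the form $1+\theta b^2+O(\varrho)$ equals $e^{2\theta V+O(1)}$. For uniform $\xi$ and $0<\theta\le1$, Taylor expansion gives
\[
\E_\xi\,L_T^\xi(y)^{1+\theta}=\prod_{j=1}^m\Big(1+\frac{\theta(1+\theta)}2u(y_j)^2+O(\varrho)\Big),
\]
where the $j$th factor depends only on $y_j$. Using $u^2\le b^2$ for $\theta=1/10$, and \eqref{eq:basic} for $\theta=3/4$, we get the uniform bounds
\begin{equation}\label{eq:moments}
\E_\xi\,(L_T^\xi)^{11/10}\le Ce^{11V/100},\qquad N^{-3/4}P_s\big[\E_\xi\,(L_T^\xi)^{7/4}\big]\le CN^{-3/4}e^{21V/32}\le Cw .
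\end{equation}

\subsection{The Prior Error Is Large}

\begin{lemma}\label{lem:prior}
For large $V$ and every choice of $\xi^1,\dots,\xi^N$, we have $\Ep^2\ge w/V^2$.
\end{lemma}

\begin{proof}
Let $L=L_T^{(1,\dots,1)}$. Since $h_T\ge L_T^i/N$, and the components are reflections of one another,
\[
p_T(h_T\ge2e)\ge\int_{\{L\ge2eN\}}L\,d\gamma .
\]
Let $\tilde\gamma$ be the probability measure proportional to $L^{7/4}\gamma$. By \eqref{eq:basic}, its normalizing constant is $e^{21V/32+O(1)}$. Under $\tilde\gamma$, $\log L$ is a sum of $m$ i.i.d.\ variables bounded by $2b$. Each has mean $(\frac74-\frac12)\frac{b^2}2+O(\varrho)$ and variance $\frac{b^2}2+O(\varrho)$. So $\log L$ has mean $\log N+O(1)$ and variance $V+O(1)$.

The Berry--Esseen error for this sum is $O(b/\sqrt V)=o(V^{-1/2})$. Hence $\tilde\gamma(2eN\le L\le2e^2N)\ge c/\sqrt V$. Undoing the tilt,
\[
p_T(h_T\ge2e)\ge c\,N^{-3/4}e^{21V/32}/\sqrt V\ge c\,w/\sqrt V .
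\]
Let $\varphi=\max\{\log(h_T/2),0\}$. Each $\log L_T^i$ is $2b\omega\sqrt m$-Lipschitz, and hence so are $\log h_T$ and $\varphi$. This constant is $O(\sqrt{V\log V})$. Since $h_T\ge2$ wherever $\varphi>0$, we have $\|\varphi\|_{L^2(\gamma)}\le2^{-1/2}\|\varphi\|_{L^2(p_T)}$. Minkowski's inequality along an optimal coupling gives
\[
C\sqrt{V\log V}\,\Ep\ge\|\varphi\|_{L^2(p_T)}-\|\varphi\|_{L^2(\gamma)}\ge(1-2^{-1/2})\,p_T(h_T\ge2e)^{1/2}.
\]
Thus $\Ep^2\ge cw/(V^{3/2}\log V)$, which proves the lemma.
\end{proof}

\subsection{The Generation Error Is Small}

Now let $\xi^1,\dots,\xi^N$ be independent and uniform. Expectations and variances refer to these signs.

\begin{lemma}\label{lem:floor}
With probability tending to $1$ as $V\to\infty$, we have $h_T\ge\frac14$ on all of $\R^m$.
\end{lemma}

\begin{proof}
Fix $y$ and let $\theta=e^{-6V/5}$. For $z\ge0$ we have $e^{-z}\le1-z+z^{11/10}$. By \eqref{eq:moments}, for large $V$,
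\[
\E\,e^{-\theta L_T^1(y)}\le1-\theta+C\theta e^{-V/100}\le e^{-3\theta/4}.
\]
Markov's inequality gives $\Pr(h_T(y)\le\frac12)\le e^{-\theta N/4}\le\exp(-\frac14e^{V/20})$.

The function $\log h_T$ is $2\pi$-periodic in each angle $\omega a_Ty_j$, and its partial derivatives in these angles are bounded by $2b$. Take a grid of $(7m)^m$ angle vectors with spacing below $1/m$. Since $m$ is polynomial in $V$, a union bound shows that $h_T\ge\frac12$ on the whole grid with probability tending to $1$. In that case $h_T\ge\frac12e^{-2b}\ge\frac14$ everywhere.
\end{proof}

Define
\[
\chi(z)=\frac1{\max\{z,1/4\}},\qquad R=P_s[\chi(h_T)],\qquad\mu_i=L_\eps^i\gamma,\qquad\beta_i=\int R\,d\mu_i .
\]
Then $p_\eps=\frac1N\sum_i\mu_i$. On the event of Lemma~\ref{lem:floor}, \eqref{eq:Q} gives $q_\eps=Rp_\eps$.

\begin{lemma}\label{lem:ratio}
There is a deterministic number $\bar\beta$ such that, for every $i$,
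\[
\E\int(R-1)^2\,d\mu_i\le Cw^2,\qquad\E(\beta_i-\bar\beta)^2\le C/N .
\]
\end{lemma}

\begin{proof}
By symmetry we take $i=1$.

\emph{Fluctuations.} The function $\chi$ is $16$-Lipschitz. Replacing one codeword $\xi$ by $\xi'$ therefore changes $R(x)$ by at most $\frac{16}N\big(P_sL_T^\xi+P_sL_T^{\xi'}\big)(x)$. By \eqref{eq:basic}, $\E_\xi(P_sL_T^\xi(x))^2\le(1+b^2/V^2)^m\le C$. The Efron--Stein inequality gives
\begin{equation}\label{eq:es}
\Var\big(R(x)\mid\xi^1\big)\le C/N\qquad\text{for all }x .
\end{equation}

\emph{The conditional mean.} For $z,z'\ge0$ we have
\[
|\chi(z)-\chi(z')|\le16|z-z'|^{3/4},\qquad|\chi(z)-1+(z-1)|\le C|z-1|^{7/4}.
\]
Let $h^-=h_T-L_T^1/N$, which is independent of $\xi^1$ and has mean $1-1/N$. The von Bahr--Esseen inequality \cite{bahr} states that $\E|\sum Y_i|^r\le2\sum\E|Y_i|^r$ for independent centered $Y_i$ and $1\le r\le2$. Together with $\E_\xi(L_T^\xi)^{7/4}\ge1$, it gives, at every point,
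\[
|\E\chi(h^-)-1|\le N^{-1}+C\,\E|h^--1|^{7/4}\le CN^{-3/4}\,\E_\xi(L_T^\xi)^{7/4}.
\]
Apply $P_s$ and use \eqref{eq:moments}. Restoring the first codeword, we get
\begin{equation}\label{eq:mean}
\big|\E[R\mid\xi^1]-1\big|\le Cw+16N^{-3/4}P_s\big[(L_T^1)^{3/4}\big].
\end{equation}
The last term is a product over coordinates. For a sign $\zeta$, \eqref{eq:basic} gives
\[
\big(P_s[(1+\zeta u)^{3/4}]\big)^2=1+\tfrac32\zeta P_su-\tfrac3{32}b^2+O(\varrho).
\]
By self-adjointness and oddness, $\int\zeta(P_su)(1+\zeta u_\eps)\,d\gamma=\int u^2\,d\gamma$. The integral of the preceding display against $(1+\zeta u_\eps)\gamma$ is therefore $1+\frac{21}{32}b^2+O(\varrho)$. Hence
\[
N^{-3/2}\int\big(P_s[(L_T^1)^{3/4}]\big)^2\,d\mu_1\le Ce^{-15V/8+21V/16}=Cw^2 .
\]
Combining this with \eqref{eq:es}, \eqref{eq:mean} and $1/N\le w^2$ proves the first claim.

\emph{The weights.} Multiply all codewords coordinatewise by one fixed sign vector. This composes $R$ and $L_\eps^1$ with the same reflection of $\R^m$, so it does not change $\beta_1$. Hence $\bar\beta=\E[\beta_1\mid\xi^1]$ does not depend on $\xi^1$. The second claim now follows from \eqref{eq:es} and Jensen's inequality.
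\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
By Lemmas~\ref{lem:floor} and~\ref{lem:ratio} and Markov's inequality, some code satisfies
\[
q_\eps=Rp_\eps,\qquad\int(R-1)^2\,dp_\eps\le Cw^2,\qquad\frac1N\sum_i|\beta_i-\bar\beta|\le CN^{-1/2}.
\]
Since $q_\eps$ has mass one, the $\beta_i$ have average $1$. Therefore $\frac1N\sum_i|\beta_i-1|\le CN^{-1/2}$.

We transport in two stages, through $\hat q=\frac1N\sum_i\beta_i\mu_i$. The first stage moves mass within components. Each $\mu_i$ satisfies \eqref{eq:ov}, and
\[
\beta_i\,\KL(R\mu_i/\beta_i\,\|\,\mu_i)\le\int(R\log R-R+1)\,d\mu_i\le\int(R-1)^2\,d\mu_i .
\]
By convexity, $\W(q_\eps,\hat q)^2\le6\int(R-1)^2\,dp_\eps\le Cw^2$.

The second stage moves the mass $\frac1{2N}\sum_i|\beta_i-1|$ between components. Each component has second moment $m$, so this costs at most $4m$ per unit mass. Hence $\W(\hat q,p_\eps)^2\le Cme^{-5V/8}\le Cw^2$, because $w^2=e^{-9V/16}$ and $m$ is polynomial in $V$. Thus $\Eg\le Cw$, and Lemma~\ref{lem:prior} bounds $\Ep$.
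\end{proof}

\subsection{Proofs of Theorem~\ref{thm:sharp}(ii) and Corollary~\ref{cor:threshold}}\label{app:finish}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(ii)]
Given small $\delta$, choose $V$ with $w=18V^{3+2\kappa}\delta^2$. Then $V$ is of order $\log(1/\delta)$. Since $m\le9V^{1+2\kappa}$, the example of Proposition~\ref{prop:example} has $\Ep^2\ge2m\delta^2$.

For $n\ge m$, take the product of $\lfloor n/m\rfloor\ge n/(2m)$ copies of this example, with standard Gaussians in the remaining coordinates. Then $M^2=n$. The laws $p_t$ and $q_t$ factor over the blocks, and the Gaussian coordinates contribute no error. By additivity of $\W^2$, the product has $\Ep^2\ge n\delta^2$ and $\Eg\le C\sqrt n\,w$. For a large enough constant $C$ and all small $\delta$, the last quantity is at most $\sqrt n\,\delta^2\log^C(1/\delta)$, and $m\le\log^C(1/\delta)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
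Part (i) is Theorem~\ref{thm:sharp}(i) with $\delta=n^{-1/4}$. For part (ii), let $C$ be the constant of Theorem~\ref{thm:sharp} and put $\delta=2n^{-1/4}/\log^Cn$. For large $n$ we have $\log^C(1/\delta)\le\log^Cn\le n$. Theorem~\ref{thm:sharp}(ii) then gives a density with $\Ep\ge2n^{1/4}/\log^Cn$ and $\Eg\le4/\log^Cn$. Empirical measures are dense in $\mathcal P_2(\R^n)$, so Lemma~\ref{lem:continuity} yields the required dataset.
\end{proof}

\end{document}
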